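\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{asmp}{Assumption}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\intC}{\operatorname{int}\mathcal{C}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
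\newcommand{\vz}{\bm{z}}
\newcommand{\vl}{\bm{\lambda}}
\newcommand{\vmu}{\bm{\mu}}
\newcommand{\xo}{\bm{x}^{\circ}}
\newcommand{\xs}{\bm{x}^{\star}}

\title{Solving Constrained Variational Inequalities at Optimal\\ Last-Iterate Rates via Interior First-order Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a first-order method for monotone variational inequalities with smooth convex constraints that evaluates the operator and the constraints only at strictly feasible points. For a Lipschitz operator, its last iterate has Stampacchia gap at most $\varepsilon$ after $\cO(1/\varepsilon)$ operator evaluations and $\cO(1/\sqrt{\varepsilon})$ constraint evaluations. Both orders are optimal, even among deterministic methods that may leave the feasible set. The interior-point method ACVI of Yang, Jordan and Chavdarova has a last-iterate guarantee of $\cO(1/\varepsilon^2)$ iterations, each of which solves a barrier subproblem. The two optimal orders were previously known for the weaker Minty gap of an averaged, possibly infeasible point, and they used infeasible queries. Our method also adapts to the two problem classes in the analysis of ACVI. For star-$\xi$-monotone operators with $\xi>2$, it improves the distance rate from $K^{-1/(2\xi)}$ to $N^{-1/(\xi-2)}$ in operator evaluations and $N^{-2/(\xi-2)}$ in constraint evaluations. For $\xi\le2$, and under the acute-angle condition, it converges linearly.
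\end{abstract}

\section{Introduction}

This paper concerns the \emph{constrained variational inequality}
\begin{equation}\label{eq:cvi}\tag{cVI}
\text{find }\xs\in\cC\quad\text{such that}\quad\ip{F(\xs)}{\vx-\xs}\ge0\quad\text{for all }\vx\in\cC,
\end{equation}
where $F$ is monotone and $\cC\subset\R^n$ is given by convex inequalities $\varphi_i(\vx)\le0$ and linear equalities. Convex programs, convex--concave games and equilibrium problems with shared resources have this form. Projecting onto $\cC$ is a nonlinear program in its own right, so one would like to use only values of $F$, $\varphi_i$ and $\nabla\varphi_i$. One would also like to stay inside $\cC$. The problem does not involve $F$ anywhere else, and when an evaluation means playing a strategy or running a system, an infeasible evaluation may be impossible.

\citet{yang2023} introduced ACVI, which combines a logarithmic barrier with ADMM. Their main results, Theorems 2 and 3 of that paper, bound the last-iterate distance to the solution after $K$ iterations. The bound is $\cO(K^{-1/(2\xi)})$ for star-$\xi$-monotone operators and $\cO(K^{-1/2})$ under an acute-angle condition. The gap obeys the same bounds when $F$ is Lipschitz. \citet{chavdarova2024} extended the $\cO(K^{-1/2})$ gap bound to monotone operators. Every iteration of ACVI minimizes a regularized barrier built from the true constraints, and $F$ is evaluated at points that need not satisfy the inequalities.

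Faster rates have since been obtained for a weaker notion of solution. \citet{wu2026} use $\cO(1/\varepsilon)$ operator evaluations and $\cO(1/\sqrt\varepsilon)$ constraint evaluations to find an averaged point whose Minty gap and constraint violation are at most $\varepsilon$. Their acceleration linearizes the constraints along an averaged sequence and evaluates $F$ along a second sequence, which is only required to respect the linearizations. The second sequence can therefore leave $\cC$, and the guarantee applies to the average. This raises the following question.

\begin{center}
\emph{Can a first-order method that \textbf{never leaves the interior} of $\cC$ attain the optimal numbers of operator and constraint evaluations, for the \textbf{Stampacchia gap of its last iterate}?}
\end{center}

We show that it can. Our contributions are the following.
\begin{itemize}
\item We derive the \emph{\textbf{A}nchored \textbf{I}nterior method for \textbf{VI}s} (AIVI) in \S\ref{sec:derive}. It needs a strictly feasible point and a bound on the curvature of the constraints. It needs no Lipschitz constant of $F$, growth constant, diameter or multiplier bound.
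\item For monotone Lipschitz $F$, the last-iterate gap is $\cO(1/N)$ after $N$ operator evaluations and $\cO(1/N^2)$ after $N$ constraint evaluations (Theorem~\ref{thm:mono}). The operator need only be defined on $\cC$, and the second bound does not use Lipschitz continuity.
\item Under a growth condition that contains both classes of \citet{yang2023}, the same algorithm converges linearly for $\xi\le2$. For $\xi>2$ its distance rates are $N^{-1/(\xi-2)}$ and $N^{-2/(\xi-2)}$ in the two kinds of evaluations (Theorem~\ref{thm:growth}).
\item None of these four exponents can be improved by a deterministic method, even one that makes infeasible queries (Theorem~\ref{thm:lower}).
\end{itemize}
These results assume that the constraint gradients are Lipschitz on $\cC$. App.~\ref{app:variant} gives rates for all convex $C^1$ constraints.

\section{Related Work}

\noindent\textbf{VIs with a projection oracle.}
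Stationary methods such as extragradient cannot beat the last-iterate rate $1/\sqrt K$ \citep{golowich2020}. Anchoring in the sense of \citet{halpern1967} is non-stationary and avoids this limit. It gives the rate $1/K$ with resolvents \citep{kim2021} and with operator evaluations \citep{yoon2021,lee2021,cai2024}; \citet{diakonikolas2020} had obtained the latter up to a logarithm. \citet{park2022} restart an anchored method to exploit uniform monotonicity. When applied to \eqref{eq:cvi}, these methods need exact projections onto $\cC$ or resolvents that involve $\cC$. The closest work to ours in technique is that of \citet{zhang2026}, on high-order methods with exact projections. They predict the next point of an anchored proximal iteration and bound a weighted sum of the squared prediction errors. Lemma~\ref{lm:anchor} adapts their estimate, and we use it to control constraint violation.

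\medskip\noindent\textbf{VIs with functional constraints.}
\citet{boob2023} reach Minty gap and constraint violation $\varepsilon$ with $\cO(1/\varepsilon)$ evaluations of each kind. \citet{zhang2024} use $\cO(1/\varepsilon^2)$ quadratic programs over linearized constraints and do not need $F$ to be Lipschitz. In that model \citet{yao2026} obtain an averaged gap rate $\cO(1/K)$, with a violation bound that does not vanish, and a last-iterate result for strongly monotone operators. The best evaluation counts we know of are those of \citet{wu2026} quoted above. Their method needs no curvature bound. All these methods assume that $F$ is monotone on a set larger than $\cC$, and they may evaluate it there.

\medskip\noindent\textbf{Feasible and interior first-order methods.}
For minimization, feasible iterates are produced by the moving balls method \citep{auslender2010} and by safe barrier and primal--dual methods \citep{usmanova2022,usmanova2025}. \citet{singh2025} prove convergence of a moving ball method for VIs. We know of no earlier method for \eqref{eq:cvi} that queries only feasible points and attains both optimal counts, even for the Minty gap.

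\section{Preliminaries}

\noindent\textbf{Notation.}
The norm is Euclidean, and $\mathcal B(\vw,r)$ is the closed ball with center $\vw$ and radius $r$. For a closed convex set $\cQ$, we write $\Pi_\cQ$ for the projection and $\cN_\cQ(\vx)=\{\vl:\ip{\vl}{\vu-\vx}\le0\ \forall\vu\in\cQ\}$ for the normal cone at $\vx\in\cQ$. As in \citet{yang2023}, the functions $\varphi_1,\dots,\varphi_m\in C^1(\R^n)$ are convex, and
\[
\cC_==\{\vx:\bm C\vx=\bm d\},\qquad
\cC=\{\vx\in\cC_=:\Phi(\vx)\le0\},\qquad
\intC=\{\vx\in\cC_=:\Phi(\vx)<0\},
\]
where $\Phi=\max_i\varphi_i$. The set $\cC$ is compact, and we are given a point $\xo\in\intC$. We rescale the constraints so that $\varphi_i(\xo)=-1$ for all $i$. The linearization of the constraints at $\vy$ is
\[
\ell(\vx;\vy)=\max_i\big\{\varphi_i(\vy)+\ip{\nabla\varphi_i(\vy)}{\vx-\vy}\big\}\le\Phi(\vx).
\]
Throughout, $F:\cC\to\R^n$ is continuous and monotone, meaning that $\ip{F(\vx)-F(\vu)}{\vx-\vu}\ge0$ on $\cC$. A VI with a continuous operator on a nonempty compact convex set has a solution \citep[Cor.~2.2.5]{facchinei2003}.

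\begin{definition}[queries]
An \emph{operator query} at $\vx$ returns $F(\vx)$. A \emph{constraint query} returns $\varphi_i(\vx)$ and $\nabla\varphi_i(\vx)$ for all $i$. A method is \emph{interior} if all its queries of both kinds lie in $\intC$.
\end{definition}

\begin{definition}[gap function]
The (Stampacchia) gap of $\vx\in\cC$ is $\cG(\vx,\cC)=\max_{\vu\in\cC}\ip{F(\vx)}{\vx-\vu}$.
\end{definition}
This is the measure used for ACVI. By monotonicity it is at least the Minty gap $\max_{\vu\in\cC}\ip{F(\vu)}{\vx-\vu}$.

\begin{definition}[$\xi$-growth]\label{def:growth}
The problem has \emph{$\xi$-growth}, for $\xi\ge1$, if there are a solution $\xs$ and a constant $c>0$ with $\ip{F(\vx)}{\vx-\xs}\ge c\norm{\vx-\xs}^\xi$ for all $\vx\in\cC$.
\end{definition}
Theorem 2 of \citet{yang2023} assumes star-$\xi$-monotonicity, $\ip{F(\vx)-F(\xs)}{\vx-\xs}\ge c\norm{\vx-\xs}^\xi$, on a superset of $\cC$. This implies $\xi$-growth. The acute-angle condition (iii) of their Theorem 3 implies $1$-growth.

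\begin{asmp}[smooth constraints]\label{asm:H}
A number $H\ge0$ is known such that $\Phi(\vx)\le\ell(\vx;\vy)+H\norm{\vx-\vy}^2$ for all $\vx,\vy\in\cC$.
\end{asmp}
This holds if every $\nabla\varphi_i$ is $2H$-Lipschitz on $\cC$.

\begin{asmp}[Lipschitz operator]\label{asm:L}
For some $L\ge0$, which need not be known, $\norm{F(\vx)-F(\vu)}\le L\norm{\vx-\vu}$ on $\cC$.
\end{asmp}

\subsection{Anchored proximal steps}

Fix an anchor $\vx_0$ and weights $0=b_0<b_1<\cdots$. Put $a_k=b_{k+1}-b_k$ and $\beta_k=a_k/b_{k+1}$. Each iterate $\vx_k$ comes with a normal vector $\vl_k$, starting from $\vl_0=\bm0$, and with a residual $\vv_k=F(\vx_k)+\vl_k$. Define
\begin{equation}\label{eq:wp}\tag{W-P}
\vw_k=(1-\beta_k)\vx_k+\beta_k\vx_0,\qquad \vp_k=\vw_k-\beta_kb_k\vv_k.
\end{equation}
An exact anchored proximal step solves $\vx_{k+1}=\vw_k-a_k\vv_{k+1}$, and $\vp_k$ is an explicit prediction of the result. We take this step over a set $\cQ_k$ and allow a relative error, in the spirit of \citet{solodov1999}:
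\begin{equation}\label{eq:step}\tag{X-EQ}
\vx_{k+1}\in\cQ_k,\qquad \vl_{k+1}\in\cN_{\cQ_k}(\vx_{k+1}),\qquad
\norm{\vx_{k+1}-\vw_k+a_k\vv_{k+1}}\le\tfrac12\norm{\vx_{k+1}-\vp_k}.
\end{equation}

\section{\textit{AIVI}: an anchored interior method for constrained VIs}

\subsection{Deriving the AIVI algorithm}\label{sec:derive}

For a small margin $\tau>0$, consider the shrunken set
\[
\cC^\tau=(1-\tau)\cC+\tau\xo\subseteq\{\vx\in\cC_=:\Phi(\vx)\le-\tau\}.
\]
We take anchored steps over polyhedra $\cP_k\supseteq\cC^\tau$ that change at every step. The analysis of anchoring needs monotonicity only between consecutive pairs $(\vx_k,\vv_k)$. This survives the change of polyhedron if $\ip{\vl_k}{\vx_{k+1}-\vx_k}\le0$ and $\vx_k\in\cP_k$.

We obtain the first property by keeping the half-space defined by $\vl_k$, as with the aggregate cut of bundle methods \citep{kiwiel1983}. For the second, we relax each new linearization just enough that it cannot cut off the current iterate. If $\vy_k$ is the point of linearization, we set $s_0=\tau$ and
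\begin{equation}\label{eq:level}\tag{L-EQ}
\cL_k=\{\vx\in\cC_=:\ell(\vx;\vy_k)\le-s_k\},\qquad s_{k+1}=s_k-H\norm{\vx_{k+1}-\vy_k}^2.
\end{equation}
Every step uses up part of the margin, and the iterates remain interior as long as some margin is left.

The choice of $\vy_k$ determines the rate. Suppose that $K$ steps cover a distance of order $R$. Linearizing at $\vx_k$ would use a margin of order $HR^2/K$. We linearize at the projected prediction instead, and use the cubic weights $b_k\propto k^3$. The squared prediction errors then \emph{sum} to $\cO(R^2/K^2)$, so $K\approx R\sqrt{H/\tau}$ steps suffice. With $\cL_{-1}=\cC_=$, we put
\begin{equation}\label{eq:sets}\tag{Q-EQ}
\begin{gathered}
\vy_k=\Pi_{\cL_{k-1}}(\vp_k),\qquad
\cP_k=\cL_{k-1}\cap\cL_k\cap\{\vx:\ip{\vl_k}{\vx-\vx_k}\le0\},\\
\cQ_k=\cP_k\cap\mathcal B(\vw_k,r).
\end{gathered}
\end{equation}
The ball makes all of $\cQ_k$ strictly feasible, and we will see that it is inactive at $\vx_{k+1}$. The next theorem, proved in App.~\ref{app:sub}, gives the cost of one step.

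\begin{thm}[solving \ref{eq:step}]\label{thm:sub}
If $\cQ_k\subseteq\cC$ is nonempty, closed and convex, then \eqref{eq:step} has a solution. Under Assumption~\ref{asm:L}, Algorithm~\ref{alg:sub} finds one with at most $96(1+a_kL)$ operator queries, all of them in $\cQ_k$.
\end{thm}

An outer loop controls the margin, much as the outer loop of ACVI controls the barrier weight. Fix $\rho_0>0$ with $\rho_0\ge\norm{F(\xo)}$. Given the current outer iterate $\vz$, a residual scale $\rho\le\rho_0$ and a guess $R$ for the distance from $\vz$ to a solution, we use
\begin{equation}\label{eq:par}\tag{PAR}
\tau=\frac{\rho R}{300\rho_0(\norm{\vz-\xo}+R)},\quad
K=1+\Big\lfloor600R\sqrt{H/\tau}\Big\rfloor,\quad
r=\frac{132R}{K},\quad
b_k=\frac{8R}{\rho}\Big(\frac kK\Big)^3.
\end{equation}
Algorithm~\ref{alg:main} is the complete method. We call one pass through its \textbf{repeat} loop a \emph{run}.

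\begin{algorithm}[ht]
\caption{AIVI pseudocode.}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\xo\in\intC$, curvature bound $H$, any positive $\rho_0\ge\norm{F(\xo)}$, any $R_0>0$
\STATE \textbf{Initialize:} $\vx^{(0)}=\xo$, $R=R_0$
\FOR{$t=0,1,2,\dots$}
\STATE $\vz=\vx^{(t)}$, \ $\rho=\rho_t=2^{-t}\rho_0$
\REPEAT
\STATE Set $\tau,K,r,b_k$ by \eqref{eq:par}, and set $\vx_0=(1-\tau)\vz+\tau\xo$, $\vl_0=\bm0$, $s_0=\tau$, $\cL_{-1}=\cC_=$
\FOR{$k=0,\dots,K-1$}
\STATE Compute $\vw_k,\vp_k$ by \eqref{eq:wp}, and query the constraints at $\vy_k=\Pi_{\cL_{k-1}}(\vp_k)$
\STATE Form $\cL_k$ and $\cQ_k$ by \eqref{eq:level} and \eqref{eq:sets}
\STATE Find $(\vx_{k+1},\vl_{k+1})$ satisfying \eqref{eq:step}\label{ln:step}
\STATE $s_{k+1}=s_k-H\norm{\vx_{k+1}-\vy_k}^2$
\ENDFOR
\IF{$\norm{F(\vx_K)+\vl_K}\le\rho/2$}
\STATE accept the run: $\vx^{(t+1)}=\vx_K$, \ $R\leftarrow R/2$
\ELSE
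\STATE reject the run: $R\leftarrow2R$
\ENDIF
\UNTIL{a run is accepted}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{rmk}
Under Assumption~\ref{asm:L}, line~\ref{ln:step} is carried out by Algorithm~\ref{alg:sub}. Each operator query then comes with $\cO(1)$ projections onto explicit sets, formed from $\cC_=$, at most $2m+1$ half-spaces and at most one ball. We take these projections to be exact. They use no queries. Without Assumption~\ref{asm:L}, we regard line~\ref{ln:step} as a subproblem solved exactly, as is done for ACVI. It involves $F$ only on $\cQ_k$.
\end{rmk}

\subsection{Convergence Analysis}

We call a point $\vz\in\intC$ \emph{$(\rho,R)$-accurate} if
\begin{equation}\label{eq:acc}
\ip{F(\vz)}{\vz-\vu}\le\rho\,(\norm{\vz-\vu}+R)\qquad\text{for all }\vu\in\cC.
\end{equation}
Both convergence theorems follow from one lemma. All proofs are in App.~\ref{app:proofs}.

\begin{lm}[guarantees for one run]\label{lm:run}
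Let Assumption~\ref{asm:H} hold, and let $\vz$ be $(\rho,R)$-accurate with $0<\rho\le\rho_0$. Then:
\begin{enumerate}
\item[(i)] The run is well defined, and $\vy_k\in\intC$ and $\cQ_k\subseteq\intC$ for all $k<K$.
\item[(ii)] If the run is accepted, then $\vx_K$ is $(\rho/2,R/2)$-accurate.
\item[(iii)] If some solution $\xs$ satisfies $\norm{\vz-\xs}\le R$, then the run is accepted.
\end{enumerate}
\end{lm}

Let $D=\max\{\operatorname{diam}\cC,R_0\}$. Let $N_F(t)$ and $N_\varphi(t)$ be the numbers of operator and constraint queries made until $\vx^{(t)}$ is produced, including those of rejected runs. As for ACVI, the guarantees concern the final point of an inner loop. By the \emph{last iterate} at a given moment we mean the most recent $\vx^{(t)}$.

\begin{thm}[last-iterate convergence for monotone operators]\label{thm:mono}
Under Assumption~\ref{asm:H}, Algorithm~\ref{alg:main} is interior, and $\cG(\vx^{(t)},\cC)\le2^{1-t}\rho_0D$ for all $t$. Let $0<\varepsilon\le\rho_0D$ and $T=\lceil\log_2(2\rho_0D/\varepsilon)\rceil$, so that $\cG(\vx^{(t)},\cC)\le\varepsilon$ for all $t\ge T$. Then, with absolute constants:
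\begin{enumerate}
\item $N_\varphi(T)=\cO(M_\varepsilon)$, where $\displaystyle M_\varepsilon=\sqrt{\frac{H\rho_0D^3}{\varepsilon}}+\log\frac{2\rho_0D^2}{R_0\,\varepsilon}$.
\item If Assumption~\ref{asm:L} also holds, then $\displaystyle N_F(T)=\cO\Big(\frac{LD^2}{\varepsilon}+M_\varepsilon\Big)$.
\end{enumerate}
\end{thm}

The algorithm does not depend on $\varepsilon$. Hence, for every $N$, the gap of the last iterate is $\cO(1/N^2)$ after $N$ constraint queries and, for Lipschitz $F$, it is $\cO(1/N)$ after $N$ operator queries.

\begin{thm}[last-iterate convergence under $\xi$-growth]\label{thm:growth}
Suppose that Assumption~\ref{asm:H} holds and that the problem has $\xi$-growth. For the statements about operator queries, suppose also Assumption~\ref{asm:L}.
\begin{enumerate}
\item Let $1\le\xi\le2$ and $\bar\kappa=\max\{R_0/\rho_0,\,4D^{2-\xi}/c\}$. Then $\norm{\vx^{(t)}-\xs}\le2^{-t}\bar\kappa\rho_0$. For $t\ge1$, with absolute constants,
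\[
N_\varphi(t)=\cO\Big(t\big(1+\sqrt{H\rho_0D\bar\kappa}\big)+\log\frac{\bar\kappa\rho_0}{R_0}\Big),\qquad
N_F(t)=\cO\big(tL\bar\kappa+N_\varphi(t)\big).
\]
\item Let $\xi>2$. Then the last iterate $\vx$ satisfies
\begin{align*}
\norm{\vx-\xs}&=\cO\big(N^{-\frac1{\xi-2}}\big),&\cG(\vx,\cC)&=\cO\big(N^{-\frac{\xi-1}{\xi-2}}\big)&&\text{after $N$ operator queries},\\
\norm{\vx-\xs}&=\cO\big(N^{-\frac2{\xi-2}}\big),&\cG(\vx,\cC)&=\cO\big(N^{-\frac{2(\xi-1)}{\xi-2}}\big)&&\text{after $N$ constraint queries}.
\end{align*}
The constants depend only on $\xi,c,H,D,\rho_0,R_0$ and, in the first line, on $L$.
\end{enumerate}
\end{thm}

\begin{rmk}
Part 1 covers the class of Theorem 3 of \citet{yang2023}, where the rates are $K^{-1/2}$ for the last iterate and $K^{-1}$ for the average. Parts 1 and 2 together cover the class of their Theorem 2, where the rates are $K^{-1/(2\xi)}$ and $K^{-1/\xi}$. We do not need monotonicity outside $\cC$, strict monotonicity or a strictly convex constraint. Our additional requirements are Assumption~\ref{asm:H} and knowledge of $\xo$. An interior method needs information of this kind: without it, any point other than $\xo$ could be infeasible.
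\end{rmk}

\begin{thm}[lower bounds]\label{thm:lower}
Consider deterministic methods that may query any point and that output a point $\vx\in\cC$. For every such method, every $N\ge1$ and each of the four bounds below, there is a problem of dimension at most $3N+2$, with $m\le2$ and satisfying Assumptions~\ref{asm:H} and~\ref{asm:L}, on which the bound holds.
\begin{enumerate}
\item With at most $N$ operator queries: $\cG(\vx,\cC)=\Omega(N^{-1})$; and, for a problem with $\xi$-growth, $\xi>2$, $\norm{\vx-\xs}=\Omega(N^{-1/(\xi-2)})$.
\item With at most $N$ constraint queries: $\cG(\vx,\cC)=\Omega(N^{-2})$; and, for a problem with $\xi$-growth, $\xi>2$, $\norm{\vx-\xs}=\Omega(N^{-2/(\xi-2)})$.
\end{enumerate}
Queries of the other kind are unlimited. The quantities $L,H,\operatorname{diam}\cC,\norm{F(\xo)}$ and $1/c$ are bounded independently of $N$ and of the method.
\end{thm}

\section{Conclusion}

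For monotone VIs with smooth convex constraints, restricting all queries to the interior and asking for the Stampacchia gap at the last iterate leaves the optimal dependence on the accuracy unchanged. The reason is that an anchored iteration is predictable enough for all its linearization errors to fit inside one small margin.

Our optimality claims concern exponents, for deterministic methods in high dimension. The numerical constants are not tuned, and we report no experiments. For constraint gradients that are H\"older continuous with exponent below $1/3$, the variant in App.~\ref{app:variant} does not retain the $\cO(1/\varepsilon)$ operator count. We leave open whether that count can be restored without more constraint queries.

\appendix

\section{Omitted Proofs}\label{app:proofs}

\subsection{An estimate for anchored steps over changing sets}

In the notation of \eqref{eq:wp}, put
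\[
\vq_k=b_k\vv_k,\qquad \vh_k=\frac{\vw_k-\vx_{k+1}}{\beta_k},\qquad
E_k=\sum_{j<k}\frac{\norm{\vx_{j+1}-\vp_j}^2}{\beta_j^2},\qquad S_k=\norm{\vq_k}^2+\tfrac34E_k.
\]
The following lemma uses the standard potential for anchored methods \citep{diakonikolas2020,yoon2021} and keeps the prediction errors, as in \citet{zhang2026}. It holds for any increasing weights, and for any operator $F$ that is monotone on a set containing the iterates.

\begin{lm}\label{lm:anchor}
Let $k\ge1$. Suppose that every step $j<k$ is \emph{admissible}: the set $\cQ_j$ is closed and convex and contains $\vx_j$ and $\vw_j$, condition \eqref{eq:step} holds at index $j$, and $\ip{\vl_j}{\vx_{j+1}-\vx_j}\le0$. Then:
\begin{enumerate}
\item[(a)] $S_k\le2\ip{\vq_k}{\vx_0-\vx_k}$.
\item[(b)] $S_k\le2b_k\ip{F(\vx_k)}{\vx_0-\vx_k}$.
\item[(c)] $\norm{\vh_{k-1}}^2\le\frac43S_k$ and $\norm{\vx_k-\vx_0}\le\max_{j<k}\norm{\vh_j}$.
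\end{enumerate}
\end{lm}

\begin{proof}
We have $\vx_{j+1}-\vp_j=\beta_j(\vq_j-\vh_j)$ and $\vx_{j+1}-\vw_j+a_j\vv_{j+1}=\beta_j(\vq_{j+1}-\vh_j)$. The inequality in \eqref{eq:step} therefore reads
\begin{equation}\label{eq:rel}
\norm{\vq_{j+1}-\vh_j}\le\tfrac12\norm{\vq_j-\vh_j}.
\end{equation}
It follows that
\[
S_{j+1}-S_j=2\ip{\vq_{j+1}-\vq_j}{\vh_j}+\norm{\vq_{j+1}-\vh_j}^2-\tfrac14\norm{\vq_j-\vh_j}^2\le2\ip{\vq_{j+1}-\vq_j}{\vh_j}.
\]
Let $V_j=S_j+2\ip{\vq_j}{\vx_j-\vx_0}$, so that $V_0=0$. The definition of $\vw_j$ gives
\[
\vx_j-\vx_0+\vh_j=\frac{\vx_j-\vx_{j+1}}{\beta_j},\qquad
\vx_{j+1}-\vx_0+\vh_j=\frac{(1-\beta_j)(\vx_j-\vx_{j+1})}{\beta_j}.
\]
Since $(1-\beta_j)b_{j+1}=b_j$, we obtain
\begin{equation}\label{eq:V}
V_{j+1}-V_j\le\frac{2b_j}{\beta_j}\ip{\vv_{j+1}-\vv_j}{\vx_j-\vx_{j+1}}
\le\frac{2b_j}{\beta_j}\ip{\vl_{j+1}}{\vx_j-\vx_{j+1}}\le0.
\end{equation}
The second inequality uses monotonicity and $\ip{\vl_j}{\vx_{j+1}-\vx_j}\le0$. The third uses $\vx_j\in\cQ_j$. Hence $V_j\le0$ for all $j\le k$, which proves (a).

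For (b), use $V_{k-1}\le0$ and \eqref{eq:V} with $j=k-1$:
\begin{align*}
S_k-2b_k\ip{F(\vx_k)}{\vx_0-\vx_k}
&=V_k+2b_k\ip{\vl_k}{\vx_0-\vx_k}\\
&\le\frac{2b_k}{\beta_{k-1}}\ip{\vl_k}{(1-\beta_{k-1})(\vx_{k-1}-\vx_k)+\beta_{k-1}(\vx_0-\vx_k)}\\
&=\frac{2b_k}{\beta_{k-1}}\ip{\vl_k}{\vw_{k-1}-\vx_k}\le0.
\end{align*}

For (c), inequality \eqref{eq:rel} and Cauchy--Schwarz give
\[
\norm{\vh_{k-1}}^2\le\big(\norm{\vq_k}+\tfrac12\norm{\vq_{k-1}-\vh_{k-1}}\big)^2
\le\tfrac43\big(\norm{\vq_k}^2+\tfrac34\norm{\vq_{k-1}-\vh_{k-1}}^2\big)\le\tfrac43S_k.
\]
Finally, $b_{j+1}(\vx_0-\vx_{j+1})=b_j(\vx_0-\vx_j)+a_j\vh_j$. Thus $\vx_0-\vx_k=\sum_{j<k}(a_j/b_k)\vh_j$ is a convex combination of the $\vh_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sub}: solving the subproblem}\label{app:sub}

We drop the index $k$. Algorithm~\ref{alg:sub} is a projected form of the fast extragradient method \citep{lee2021,cai2024}, with a doubling guess $M$ for the Lipschitz constant.

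\begin{algorithm}[ht]
\caption{Solver for \eqref{eq:step}.}\label{alg:sub}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\cQ,\vw,\vp,a$. Let $G(\vx)=\vx-\vw+aF(\vx)$ and $\vu_0=\Pi_\cQ(\vp)$.
\FOR{$M=1,2,4,\dots$}
\STATE $\gamma=1/(2M)$, \ $I=12M$, \ $\vg_0=\bm0$
\FOR{$i=0,\dots,I-1$}
\STATE $\hat\vw_i=\frac{i\vu_i+\vu_0}{i+1}$, \ $\hat\vp_i=\hat\vw_i-\frac{\gamma i}{i+1}\vg_i$, \ $\vu_i'=\Pi_\cQ(\hat\vp_i)$, \ $\vu_{i+1}=\Pi_\cQ\big(\hat\vw_i-\gamma G(\vu_i')\big)$
\STATE $\vmu_{i+1}=(\hat\vw_i-\vu_{i+1})/\gamma-G(\vu_i')$, \ $\vg_{i+1}=G(\vu_{i+1})+\vmu_{i+1}$
\ENDFOR
\STATE \textbf{if} $\norm{\vg_I}\le\frac12\norm{\vu_I-\vp}$ \textbf{then return} $(\vu_I,\vmu_I/a)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
The VI with the continuous operator $G$ on the compact convex set $\cQ$ has a solution $\bar\vx$. The pair $(\bar\vx,-G(\bar\vx)/a)$ satisfies \eqref{eq:step} with zero left-hand side.

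In Algorithm~\ref{alg:sub}, all queries lie in $\cQ$, and $\vmu_i\in\cN_\cQ(\vu_i)$ by the optimality condition of the projection. The stopping test is exactly \eqref{eq:step}. We show that it is passed whenever $M\ge1+aL$. In that case $G$ is $M$-Lipschitz, so
\[
\norm{\vu_{i+1}-\hat\vw_i+\gamma\vg_{i+1}}=\gamma\norm{G(\vu_{i+1})-G(\vu_i')}\le\tfrac12\norm{\vu_{i+1}-\vu_i'}\le\tfrac12\norm{\vu_{i+1}-\hat\vp_i}.
\]
The steps are therefore admissible for the operator $G$, the constant set $\cQ$ and the weights $b_i=\gamma i$, with $\vmu_0=\bm0$. The value of $\vg_0$ is irrelevant because $b_0=0$.

Since $G$ is $1$-strongly monotone, $\ip{\vg_I}{\vu_I-\bar\vx}\ge\norm{\vu_I-\bar\vx}^2$. In particular $\norm{\vu_I-\bar\vx}\le\norm{\vg_I}$. As $b_I=6$, Lemma~\ref{lm:anchor}(a) gives $3\norm{\vg_I}^2\le\ip{\vg_I}{\vu_0-\vu_I}\le\ip{\vg_I}{\vu_0-\bar\vx}$. Hence
\[
3\norm{\vg_I}\le\norm{\vu_0-\bar\vx}\le\norm{\vp-\bar\vx}\le\norm{\vp-\vu_I}+\norm{\vg_I},
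\]
and the test is passed. A guess $M$ costs $24M$ queries, and the last guess is less than $2(1+aL)$. The total is at most $96(1+aL)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lm:run}: guarantees for one run}

Assumption~\ref{asm:H} is stated only on $\cC$. We first check that it can certify membership in $\intC$.

\begin{lm}\label{lm:safe}
Let $\vy\in\intC$ and $\vx\in\cC_=$, and suppose that $\psi(\vx):=\ell(\vx;\vy)+H\norm{\vx-\vy}^2<0$. Then $\Phi(\vx)\le\psi(\vx)$, and so $\vx\in\intC$.
\end{lm}

\begin{proof}
The function $\psi$ is convex and negative at $\vx$ and $\vy$, so it is negative on the segment between them. A zero of $\Phi$ on this segment would lie in $\cC$, where $\Phi\le\psi$, so there is none. By continuity $\Phi<0$ on the segment. Thus $\vx\in\cC$, and Assumption~\ref{asm:H} applies to $\vx$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:run}]
\emph{Step 1: the anchor.}
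By \eqref{eq:par} and $\rho\le\rho_0$, we have $\tau\le1/300$ and $\norm{\vx_0-\vz}\le R/300$. For $\vu\in\cC$, monotonicity and the triangle inequality give
\begin{equation}\label{eq:slater}
\tau\ip{F(\vu)}{\xo-\vu}\le\tau\rho_0\norm{\xo-\vu}
\le\frac{\rho R}{300}\cdot\frac{\norm{\vz-\xo}+\norm{\vz-\vu}}{\norm{\vz-\xo}+R}
\le\frac{\rho}{300}\max\{R,\norm{\vz-\vu}\}.
\end{equation}
Monotonicity and \eqref{eq:acc} give $\ip{F(\vu)}{\vz-\vu}\le\rho(\norm{\vz-\vu}+R)$. Since $\vx_0=(1-\tau)\vz+\tau\xo$,
\begin{equation}\label{eq:anchorgap}
\ip{F(\vu)}{\vx_0-\vu}\le\tfrac{301}{300}\rho(\norm{\vz-\vu}+R)\le2\rho(\norm{\vx_0-\vu}+R)\qquad\text{for all }\vu\in\cC.
\end{equation}

\emph{Step 2: step lengths and prediction errors.}
Let $0\le k\le K$. Suppose that the steps $j<k$ are admissible and that $\vx_0,\dots,\vx_k\in\cC$. Put $X=\max_{j\le k}\norm{\vx_j-\vx_0}$. By Lemma~\ref{lm:anchor}(b) and \eqref{eq:anchorgap},
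\[
\tfrac43S_j\le\tfrac{16}{3}\,b_j\rho\,(X+R)\le43R(X+R)(j/K)^3\qquad(j\le k).
\]
Lemma~\ref{lm:anchor}(c) then gives $X^2\le43R(X+R)$, so $X\le44R$. Put $\Lambda_j=44R(j/K)^{3/2}$. Since $43\cdot45<44^2$, we have $\frac43S_j\le\Lambda_j^2$. Using Lemma~\ref{lm:anchor}(c) again,
\begin{equation}\label{eq:sizes}
\norm{\vq_j},\ \norm{\vx_j-\vx_0},\ \sqrt{E_j}\le\Lambda_j\quad(j\le k),\qquad \norm{\vh_j}\le\Lambda_{j+1}\quad(j<k).
\end{equation}
The cubic weights satisfy $\beta_j<3/(j+1)$, so $\beta_j\Lambda_{j+1}<132R/K=r$ for $j<K$. The vectors $\vx_j-\vw_j$, $\vw_j-\vp_j$ and $\vw_j-\vx_{j+1}$ equal $\beta_j$ times $\vx_j-\vx_0$, $\vq_j$ and $\vh_j$, respectively. Hence
\begin{equation}\label{eq:short}
\norm{\vx_j-\vw_j},\ \norm{\vp_j-\vw_j}<r\quad(j\le\min\{k,K-1\}),\qquad\norm{\vx_{j+1}-\vw_j}<r\quad(j<k).
\end{equation}
The weights $j^{-2}$ decrease and $E_j\le\Lambda_j^2$, so summation by parts gives
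\begin{equation}\label{eq:pred}
\sum_{j<k}\norm{\vx_{j+1}-\vp_j}^2\le9\sum_{j=1}^k\frac{E_j-E_{j-1}}{j^2}
\le9\sum_{j=1}^k\frac{\Lambda_j^2-\Lambda_{j-1}^2}{j^2}\le\frac{27k(44R)^2}{K^3}\le3r^2.
\end{equation}

\emph{Step 3: the margin.}
Keep the hypotheses of Step 2. The choice of $K$ gives $Hr^2<\tau/20$. For $j<k$ we have $\vx_{j+1}\in\cL_{j-1}$ and $\vy_j=\Pi_{\cL_{j-1}}(\vp_j)$, so $\norm{\vx_{j+1}-\vy_j}\le\norm{\vx_{j+1}-\vp_j}$. By \eqref{eq:level} and \eqref{eq:pred},
\begin{equation}\label{eq:margin}
\tau\ge s_j\ge\tfrac{17}{20}\tau>H(4r)^2\qquad(j\le k).
\end{equation}

\emph{Step 4: proof of (i).}
We prove the following statements by induction on $k=0,\dots,K$:
\begin{enumerate}
\item[(I1)] Every step $j<k$ is well defined and admissible, with $\vy_j\in\intC$ and $\cQ_j\subseteq\intC$.
\item[(I2)] $\Phi(\vx_k)\le-s_k$.
\item[(I3)] $\ip{\vl_k}{\vu-\vx_k}\le0$ for all $\vu\in\cC^\tau$.
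\end{enumerate}
They hold for $k=0$ because $\vx_0\in\cC^\tau$ and $\vl_0=\bm0$. Assume them for some $k<K$, so that Steps 2 and 3 apply.

Since $s_j\le\tau$ and $\ell\le\Phi$, each of $\cL_{-1},\dots,\cL_{k-1}$ contains $\cC^\tau$, and hence $\vx_0$. For $j\le k$ we also have $\vx_j\in\cL_{j-1}$, so $\vw_j\in\cL_{j-1}$. By \eqref{eq:short},
\[
\norm{\vy_j-\vw_j}\le\norm{\vp_j-\vw_j}<r\qquad(j\le k).
\]
If $k=0$, then $\vy_0=\vx_0\in\intC$. If $k\ge1$, the triangle inequality along $\vy_k,\vw_k,\vx_k,\vw_{k-1},\vy_{k-1}$ gives $\norm{\vy_k-\vy_{k-1}}<4r$. Also $\ell(\vy_k;\vy_{k-1})\le-s_{k-1}$. By \eqref{eq:margin} and Lemma~\ref{lm:safe}, $\vy_k\in\intC$.

Every $\vx\in\cQ_k$ satisfies $\norm{\vx-\vy_k}\le2r$ and $\ell(\vx;\vy_k)\le-s_k$. By \eqref{eq:margin} and Lemma~\ref{lm:safe},
\begin{equation}\label{eq:Qsafe}
\Phi(\vx)\le-s_k+H\norm{\vx-\vy_k}^2<0\qquad\text{for all }\vx\in\cQ_k.
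\end{equation}

By (I3) and $s_k\le\tau$, the polyhedron $\cP_k$ contains $\cC^\tau$. By (I2) it contains $\vx_k$, and therefore also $\vw_k$. Now \eqref{eq:short} shows that $\vx_k,\vw_k\in\cQ_k$. So $\cQ_k$ is nonempty, and step $k$ is well defined by Theorem~\ref{thm:sub}. The half-space in \eqref{eq:sets} ensures $\ip{\vl_k}{\vx_{k+1}-\vx_k}\le0$, so the step is admissible. This proves (I1) for $k+1$. Inequality \eqref{eq:Qsafe} at $\vx_{k+1}$ is (I2) for $k+1$.

Step 2 now applies with $k+1$ in place of $k$ and gives $\norm{\vx_{k+1}-\vw_k}<r$. The convex sets $\cQ_k$ and $\cP_k$ thus coincide near $\vx_{k+1}$, so $\vl_{k+1}\in\cN_{\cP_k}(\vx_{k+1})$. Since $\cC^\tau\subseteq\cP_k$, this proves (I3) for $k+1$ and completes the induction.

\emph{Step 5: proof of (ii).}
By \eqref{eq:sizes}, $\norm{\vz-\vx_K}\le45R$. Hence \eqref{eq:slater} gives, for every run,
\begin{equation}\label{eq:bias}
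\tau\ip{F(\vx_K)}{\xo-\vx_K}\le\tau\rho_0\norm{\xo-\vx_K}\le\tfrac3{20}\rho R.
\end{equation}
Suppose that $\norm{\vv_K}\le\rho/2$, and let $\vu\in\cC$. Apply (I3) to the point $(1-\tau)\vu+\tau\xo$ and use $-\vl_K=F(\vx_K)-\vv_K$:
\[
(1-\tau)\ip{\vl_K}{\vu-\vx_K}\le\tau\ip{F(\vx_K)-\vv_K}{\xo-\vx_K}\le\tfrac32\tau\rho_0\norm{\xo-\vx_K}\le\tfrac9{40}\rho R.
\]
Since $\tau\le1/300$, we get $\ip{\vl_K}{\vu-\vx_K}\le\rho R/4$. Therefore
\[
\ip{F(\vx_K)}{\vx_K-\vu}=\ip{\vv_K}{\vx_K-\vu}+\ip{\vl_K}{\vu-\vx_K}\le\tfrac\rho2\big(\norm{\vx_K-\vu}+\tfrac R2\big).
\]

\emph{Step 6: proof of (iii).}
Let $\vu^\star=(1-\tau)\xs+\tau\xo\in\cC^\tau$. Then $\norm{\vx_0-\vu^\star}\le R$. Monotonicity gives $\ip{F(\vx_K)}{\xs-\vx_K}\le0$. Together with (I3) and \eqref{eq:bias}, this yields
\[
\ip{\vv_K}{\vu^\star-\vx_K}\le\ip{F(\vx_K)}{\vu^\star-\vx_K}\le\tfrac3{20}\rho R.
\]
By Lemma~\ref{lm:anchor}(a) and $b_K=8R/\rho$,
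\[
\norm{\vq_K}^2\le2\ip{\vq_K}{\vx_0-\vu^\star}+2b_K\ip{\vv_K}{\vu^\star-\vx_K}\le2R\norm{\vq_K}+\tfrac{12}5R^2.
\]
Thus $\norm{\vq_K}\le3R$, so $\norm{\vv_K}\le3\rho/8$ and the run is accepted.
\end{proof}

\subsection{Proofs of the convergence rates: Theorems~\ref{thm:mono} and~\ref{thm:growth}}\label{app:rates}

The point $\xo$ is $(\rho_0,R_0)$-accurate, and increasing $R$ preserves accuracy. By Lemma~\ref{lm:run}(ii), every run therefore starts from a $(\rho,R)$-accurate point. By Lemma~\ref{lm:run}(i), the method is interior. By Lemma~\ref{lm:run}(iii), a run can be rejected only if $R<D$. So every outer iteration terminates, every run has $R\le2D$, and the value $R_t$ of $R$ at the start of outer iteration $t$ is at most $D$. Then \eqref{eq:acc} gives
\begin{equation}\label{eq:gap}
\cG(\vx^{(t)},\cC)\le\rho_t(D+R_t)\le2\rho_tD.
\end{equation}

Put $\kappa=R/\rho$, $\kappa_0=R_0/\rho_0$ and $\Gamma=H\rho_0D$. Since $1/\tau\le900\rho_0D/(\rho R)$, a run makes
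\[
K\le1+18000\sqrt{\Gamma\kappa}
\]
constraint queries. Under Assumption~\ref{asm:L}, Theorem~\ref{thm:sub} and $\sum_ka_k=8\kappa$ show that it makes at most $96(K+8L\kappa)$ operator queries.

From one run to the next, $\kappa$ doubles after a rejection and is unchanged after an acceptance. Suppose that $\kappa\le\bar\kappa_t$ in all runs of outer iteration $t$. Then the first $T\ge1$ outer iterations contain at most $T+\log_2(\bar\kappa_{T-1}/\kappa_0)$ runs. Within one outer iteration, the values of $\kappa$ form a geometric sequence. Hence, with absolute constants,
\begin{equation}\label{eq:count}
N_\varphi(T)=\cO\Big(T+\log\frac{\bar\kappa_{T-1}}{\kappa_0}+\sum_{t<T}\sqrt{\Gamma\bar\kappa_t}\Big),\qquad
N_F(T)=\cO\Big(N_\varphi(T)+L\sum_{t<T}\bar\kappa_t\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
The gap bound is \eqref{eq:gap}. In \eqref{eq:count} we may take $\bar\kappa_t=2D/\rho_t$. Both sums are then geometric, and the choice of $T$ gives $\bar\kappa_{T-1}\le4D^2/\varepsilon$. Since $R_0\le D$, both $T$ and $\log(\bar\kappa_{T-1}/\kappa_0)$ are $\cO(\log(2\rho_0D^2/(R_0\varepsilon)))$.
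\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
If $\xi<2$, then $\xi$-growth implies $2$-growth with constant $cD^{\xi-2}$. We may therefore assume $\xi\ge2$.

Let $\vz$ be $(\rho,R)$-accurate with $\norm{\vz-\xs}>R$. Then \eqref{eq:acc} gives $c\norm{\vz-\xs}^\xi\le2\rho\norm{\vz-\xs}$, that is,
\begin{equation}\label{eq:eb}
R<\norm{\vz-\xs}\le(2\rho/c)^\alpha,\qquad\text{where }\alpha=1/(\xi-1)\in(0,1].
\end{equation}
Define the nondecreasing sequence
\[
\bar\kappa_t=\max\{\kappa_0,\ 2(2\rho_t/c)^\alpha/\rho_t\}.
\]
By Lemma~\ref{lm:run}(iii) and \eqref{eq:eb}, a rejection in outer iteration $t$ leaves $\kappa\le\bar\kappa_t$. An acceptance does not change $\kappa$. So $\kappa\le\bar\kappa_t$ throughout outer iteration $t$, and \eqref{eq:count} applies. By \eqref{eq:eb} again,
\begin{equation}\label{eq:dist}
\norm{\vx^{(t)}-\xs}\le\max\{R_t,(2\rho_t/c)^\alpha\}\le\bar\kappa_t\rho_t.
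\end{equation}

If $\xi=2$, then $\bar\kappa_t=\max\{\kappa_0,4/c\}$ is constant, and part 1 follows.

If $\xi>2$, then $\alpha<1$ and $\bar\kappa_t=\cO(2^{(1-\alpha)t})$. So $N_F(t)=\cO(2^{(1-\alpha)t})$ and $N_\varphi(t)=\cO(2^{(1-\alpha)t/2})$. The distance is $\cO(2^{-\alpha t})$ by \eqref{eq:dist}, and the gap is $\cO(2^{-t})$ by \eqref{eq:gap}. If $\vx^{(t)}$ is the last iterate after $N$ operator queries, then $N\le N_F(t+1)$, and likewise for constraint queries. Part 2 follows from $\frac{\alpha}{1-\alpha}=\frac1{\xi-2}$ and $\frac1{1-\alpha}=\frac{\xi-1}{\xi-2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}: lower bounds}

The proof adapts classical constructions: the resisting oracle \citep{nemirovski1983}, the tridiagonal quadratic \citep{nesterov2018} and the shift operator \citep[see][]{park2022}. An $\Omega(1/N)$ operator bound is already known \citep{ouyang2021}. We give the details to show that hard instances exist within our assumptions.

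\begin{proof}
Let $d=2N$ and $q=1-1/d$. Let $\vu_1,\dots,\vu_d\in\R^{3N+1}$ be orthonormal vectors, to be chosen later, and write $x_j=\ip{\vu_j}{\vx}$. For a number $\sigma\in(0,1]$ specified below, define
\[
\begin{array}{lll}
g(\vx)=\sigma\vx,&\delta=\tfrac12&\text{for the gap bounds},\\[2pt]
g(\vx)=\norm{2\vx}^{\xi-2}\vx,\quad&\delta=\tfrac12\sigma^{1/(\xi-2)}\quad&\text{for the distance bounds}.
\end{array}
\]
In the second case $\ip{g(\vx)-g(\vy)}{\vx-\vy}\ge\norm{\vx-\vy}^\xi$. This is the standard inequality $\ip{\norm{\vx}^{\xi-2}\vx-\norm{\vy}^{\xi-2}\vy}{\vx-\vy}\ge2^{2-\xi}\norm{\vx-\vy}^\xi$, valid for $\xi\ge2$. In both cases $g$ is Lipschitz on $\mathcal B(\bm0,2)$ with a constant independent of $N$.

Put $\bar\vx=b\sum_{j=1}^dq^j\vu_j$, where $b>0$ is chosen so that $\norm{\bar\vx}=\delta$. Then $b\le\delta/q\le1$ and $g(\bar\vx)=\sigma\bar\vx$. If $x_j=0$ for all $j>N$, then $q^{2N}\ge1/4$ gives
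\begin{equation}\label{eq:tail}
\norm{\vx-\bar\vx}^2\ge\frac{q^{2N}}{1+q^{2N}}\,\delta^2\ge\frac{\delta^2}5.
\end{equation}

\emph{The instance for operator queries.}
Let $\sigma=1/q-1=1/(d-1)$, $\varphi_1(\vx)=\norm{\vx}^2-1$ and $\xo=\bm0$. Define
\[
F(\vx)=\vx-\sum_{j<d}x_j\vu_{j+1}-b\vu_1+g(\vx).
\]
The shift $\vx\mapsto\sum_{j<d}x_j\vu_{j+1}$ has norm at most one, so $F-g$ is monotone and $2$-Lipschitz. Since $(1+\sigma)q=1$, we have $F(\bar\vx)=\bm0$. Thus $\bar\vx$ is a solution and
\[
\ip{F(\vx)}{\vx-\bar\vx}\ge\ip{g(\vx)-g(\bar\vx)}{\vx-\bar\vx}.
\]
For the first choice of $g$, the gap is at least $\sigma\norm{\vx-\bar\vx}^2$. For the second, the problem has $\xi$-growth with $c=1$.

\emph{The instance for constraint queries.}
Let $\sigma=q+1/q-2=1/(d(d-1))$ and
\[
f(\vx)=\tfrac12(x_1-b)^2+\tfrac12\sum_{j<d}(x_j-x_{j+1})^2+\tfrac{1-q}2x_d^2-\tfrac{b^2}2.
\]
The Hessian of $f$ has norm at most $4$, and direct differentiation gives $\nabla f(\bar\vx)=-\sigma\bar\vx$. So $\bar\vx$ minimizes $f+\frac\sigma2\norm{\cdot}^2$, and $-\frac12\le f(\bar\vx)\le f(\bm0)=0$. In the variables $\vz=(\vx,s)\in\R^{3N+2}$, put
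\[
\varphi_1(\vz)=f(\vx)-s,\qquad\varphi_2(\vz)=\norm{\vz}^2-2,\qquad F(\vz)=(g(\vx),1).
\]
The given interior point is $(\bm0,1)$, and Assumption~\ref{asm:H} holds with $H=2$. The point $\vz^\star=(\bar\vx,f(\bar\vx))$ is feasible. For every feasible $\vz$, convexity of $f$ gives
\[
h(\vz):=\ip{F(\vz^\star)}{\vz-\vz^\star}=s-f(\bar\vx)-\ip{\nabla f(\bar\vx)}{\vx-\bar\vx}\ge0.
\]
So $\vz^\star$ is a solution, and
\[
\ip{F(\vz)}{\vz-\vz^\star}=h(\vz)+\ip{g(\vx)-g(\bar\vx)}{\vx-\bar\vx}.
\]
For the first choice of $g$, the gap at $\vz$ is again at least $\sigma\norm{\vx-\bar\vx}^2$. For the second, note that $\norm{\vz-\vz^\star}\le h(\vz)+2\norm{\vx-\bar\vx}$ and that $h$ is bounded on $\cC$ by an absolute constant. Hence $\norm{\vz-\vz^\star}^\xi\le C_\xi\,(h(\vz)+\norm{\vx-\bar\vx}^\xi)$, with $C_\xi$ depending only on $\xi$. This gives $\xi$-growth with $c=1/C_\xi$.

\emph{Choice of the vectors.}
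In each instance, only the oracle limited to $N$ queries depends on $\vu_1,\dots,\vu_d$. If $x_i=0$ for all $i\ge j$, its answer at $\vx$, or at $(\vx,s)$, depends only on $\vu_1,\dots,\vu_j$. We may assume that exactly $N$ such queries are made. When the $j$-th one arrives, choose a unit vector $\vu_j$ orthogonal to $\vu_1,\dots,\vu_{j-1}$ and to the $\vx$-parts of the first $j$ queries. After the output is given, choose $\vu_{N+1},\dots,\vu_d$ orthogonal to the earlier vectors and to the $\vx$-parts of all $N$ queries and of the output. Dimension $3N+1$ allows these choices, and all answers agree with the final instance.

The output therefore satisfies \eqref{eq:tail}. Its gap is at least $\sigma/20$ for the first choice of $g$. Its distance to the solution is at least $\sigma^{1/(\xi-2)}/5$ for the second. Finally, $\sigma\ge1/(2N)$ in the operator instance and $\sigma\ge1/(4N^2)$ in the constraint instance.
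\end{proof}

\section{Variant of the AIVI Algorithm for Less Smooth Constraints}\label{app:variant}

Let $0\le\nu<1$, and replace Assumption~\ref{asm:H} by
\begin{equation}\label{eq:holder}
\Phi(\vx)\le\ell(\vx;\vy)+H\norm{\vx-\vy}^{1+\nu}\qquad\text{for all }\vx,\vy\in\cC,
\end{equation}
with $H$ and $\nu$ known. This covers $\nu$-H\"older gradients. For $\nu=0$ it holds for all convex $C^1$ constraints, with any $H\ge2\max_i\max_{\cC}\norm{\nabla\varphi_i}$. Put $\theta=2/(1+3\nu)$, the exponent familiar from H\"older-smooth convex minimization \citep{nesterov2015}. The variant changes two formulas in Algorithm~\ref{alg:main}:
\[
K=1+\Big\lfloor\big(20H(132R)^{1+\nu}/\tau\big)^{\theta}\Big\rfloor,\qquad s_{k+1}=s_k-H\norm{\vx_{k+1}-\vy_k}^{1+\nu}.
\]

\begin{thm}[H\"older and $C^1$ constraints]\label{thm:holder}
Assume \eqref{eq:holder}. Let $\alpha=1/(\max\{\xi,2\}-1)$ if $\xi$-growth is assumed, and $\alpha=0$ otherwise. The variant is interior, and $\cG(\vx^{(t)},\cC)\le2^{1-t}\rho_0D$. Under $\xi$-growth, $\norm{\vx^{(t)}-\xs}=\cO(2^{-\alpha t})$. For $t\ge1$,
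\[
N_\varphi(t)=\begin{cases}\cO(t\,4^t)&\text{if $\nu=0$ and $\alpha<1$},\\ \cO\big(2^{\theta(1-\alpha\nu)t}\big)&\text{otherwise}.\end{cases}
\]
Under Assumption~\ref{asm:L}, $N_F(t)=\cO\big(2^{(1-\alpha)t}+N_\varphi(t)\big)$. The constants do not depend on $t$, $n$ or $m$.
\end{thm}

\begin{proof}
Lemma~\ref{lm:safe} holds with exponent $1+\nu$, because $\norm{\cdot}^{1+\nu}$ is convex. In the proof of Lemma~\ref{lm:run}, Steps 1, 2, 5 and 6 use neither $H$ nor the value of $K$. In Step 3, the new choice of $K$ gives $HK^{(1-\nu)/2}r^{1+\nu}<\tau/20$. By H\"older's inequality and \eqref{eq:pred},
\[
H\sum_{j<k}\norm{\vx_{j+1}-\vy_j}^{1+\nu}\le HK^{(1-\nu)/2}(3r^2)^{(1+\nu)/2}\le\tfrac3{20}\tau.
\]
Hence $\tau\ge s_j\ge\frac{17}{20}\tau>H(4r)^{1+\nu}$, which replaces \eqref{eq:margin}. Step 4 then applies with exponent $1+\nu$ in \eqref{eq:Qsafe}. So Lemma~\ref{lm:run} holds for the variant. Consequently \eqref{eq:gap}, \eqref{eq:dist} and the bounds $\bar\kappa_t=\cO(2^{(1-\alpha)t})$ of App.~\ref{app:rates} remain valid.

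A run now makes $\cO(1+(\Gamma R^\nu/\rho)^\theta)$ constraint queries, and $R=\cO(2^{-\alpha t})$ in outer iteration $t$. The first $t$ outer iterations contain $\cO(t)$ rejected runs, and only $\cO(1)$ if $\alpha=1$. For $\nu>0$, the terms $(\Gamma R^\nu/\rho)^\theta$ within outer iteration $t$ form a geometric sequence with sum $\cO(2^{\theta(1-\alpha\nu)t})$. For $\nu=0$, each run of that iteration costs $\cO(4^t)$. Since $\alpha\nu<1$, summing over the outer iterations gives the bound on $N_\varphi$. The bound on $N_F$ follows from the second estimate in \eqref{eq:count} and $N_\varphi(t)\ge t$.
\end{proof}

\begin{rmk}
Let $F$ be Lipschitz. For $\nu\ge1/3$, the gap is still $\cO(1/N)$ after $N$ queries in total. For $\nu=0$, which is the class of constraints in \citet{yang2023}, the distance after $N$ queries in total is $\cO(N^{-1/2})$ if $\xi\le2$ and $\cO\big((\log N/N)^{1/(2\xi-2)}\big)$ if $\xi>2$. This matches the last-iterate exponent $1/(2\xi)$ of ACVI at $\xi=1$ and improves it for every $\xi>1$. Here $N$ counts single interior queries, whereas the ACVI rate counts exact solutions of its two subproblems.
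\end{rmk}

\end{document}
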